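\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{The Worst-Case Cost of Greedy Matchings \\ in Consistency Graphs, up to One Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\seq}{\subseteq}
\newcommand{\GMN}{\mathrm{GMN}}

\begin{document}

\maketitle

\begin{abstract}
The greedy matching in the consistency graph of a concept class assigns
distinct labeled samples to the concepts, with smaller samples being
preferred. Its cost is the size of the largest sample that it uses.
For classes of $m$ concepts, the worst-case cost is known to be of order
$\log m$, but the published bounds differ by a constant factor.
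We determine the worst-case cost up to one example: for all sufficiently
large $n$ and all $m \le 2^n$, the largest cost that occurs for $m$ concepts
over $n$ points is $Q(m,n)$ or $Q(m,n)-1$, where $Q$ is given by an explicit
recursion that goes back to Ferri et al. We also solve this recursion.
The worst-case cost for $m$ concepts turns out to be
\[
\gamma \log m + (\alpha+\beta)\log\log m + O(1)
\]
for explicit constants $\gamma \approx 0.2271$, $\alpha \approx 0.1807$
and $\beta \approx 0.3962$. On the powerset over $n$ points, the worst
orderings of concepts and samples miss the optimum by $\beta\log n + O(1)$.
Random orderings miss it, with overwhelming probability, by at most $1$,
and they attain it for all $n$ outside a set of density zero.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $X$ be a finite set and let $C \seq 2^X$ be a non-empty class of
\emph{concepts} $c: X \to \{0,1\}$. A \emph{sample} is a set $S$ of pairs
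$(x,b) \in X \times \{0,1\}$ with distinct first components. A concept $c$
is \emph{consistent} with $S$ if $c(x)=b$ for all $(x,b) \in S$, and $S$ is
\emph{$C$-realizable} if this holds for some $c \in C$. The
\emph{consistency graph} $G = (C,\cS,E)$ has the concepts on one side and
the $C$-realizable samples on the other, with an edge for each consistent
pair. Both sides carry a linear preference ordering. The ordering of $C$ is
arbitrary, while that of $\cS$ must put smaller samples before larger ones.
The \emph{greedy matching} results from letting the concepts, one after the
other, pick the most preferred consistent sample that is still available.
Every concept obtains a partner because nobody competes for its full sample.
The \emph{cost} of the matching is the largest size of a matched sample.
In machine teaching, this is the number of examples that a greedy teacher
needs in the worst case~\cite{FGHHT2024}.

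\begin{example}
The cost depends on the orderings. Let $X = \{x_0,x_1\}$, write a concept
as the string $c(x_0)c(x_1)$, and order the four concepts as $11,01,10,00$.
If, among the samples of size $1$, those with label $1$ come first, then the
cost is $1$. If those with label $0$ come first, then the first three
concepts pick $\emptyset$, $\{(x_0,0)\}$ and $\{(x_1,0)\}$, and the concept
$00$ is left with a sample of size $2$.
\end{example}

As in~\cite{ST2025}, we write $\GMN(C)$ for the largest cost over all
admissible orderings, and $P_n$ for the class of all concepts over $n$
points. For $1 \le m \le 2^n$, we set
\[
g(m,n) = \max\{\GMN(C): |C| = m,\ |X| = n\}
\quad\mbox{and}\quad
g(m) = \max_{n \ge \log m} g(m,n) \enspace .
\]
Simon~\cite[Corollary~4.2 and Theorem~4.3]{S2024} derived
$g(m) \le \lceil \log m \rceil$ from an observation in~\cite{FGHHT2024}.
He proved that this has the right order of magnitude, since the cost
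on $P_n$ is at least $0.214\,n$ for all orderings. Simon and
Telle~\cite{ST2025} showed that $\GMN(P_n) \le \lceil 0.83\,n \rceil$ for
large $n$. Building on~\cite{MSSZ2022}, they also located the cost of a
cheapest matching that saturates $P_n$: for large $n$, it lies between
$0.22\,n - 1$ and $0.23\,n$, and it exceeds the counting bound
\[
\sigma(n) = \min\Big\{d: \sum_{i=0}^d 2^i\binom{n}{i} \ge 2^n\Big\}
\]
by at most $1$. Another route to upper bounds was proposed by Ferri et
al.~\cite{FGHHT2024}. They count, size by size, the samples that must be in
use before a concept is forced to pick a large one. Their argument depended
on an extremal conjecture, which was then proved by H{\aa}vardstun,
Kratochv\'{\i}l, Sunde and Telle~\cite{HKST2024}. Taken together, these two
papers give $g(m,n) \le Q(m,n)$ for a recursively defined number $Q(m,n)$;
see~(\ref{eq:recursion}) below. They leave open how large $Q(m,n)$ is and
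whether any greedy matching comes close to it.

Our answers involve the following constants. Let $H$ be the binary entropy
function, let $\gamma \approx 0.2271$ be the solution of
$H(\gamma)+\gamma = 1$ in $(0,1/2)$, and set
\[
\rho = \frac{2(1-\gamma)}{\gamma} \approx 6.807 \ , \qquad
\theta = \log\frac{2}{2-\gamma} \approx 0.1739 \ ,
\]
\[
\alpha = \frac{1}{2\log\rho} \approx 0.1807 \ , \qquad
\beta = \frac{1}{\log(1/\theta)} \approx 0.3962 \enspace .
\]

\medskip\noindent
We prove three results:
\begin{enumerate}
\item
For all sufficiently large $n$ and all $1 \le m \le 2^n$, we have
\[ Q(m,n)-1 \le g(m,n) \le Q(m,n) \enspace . \]
The lower bound, which is the new part, holds for the class formed by the
binary representations of $0,\ldots,m-1$.\footnote{We do not decide which of
the two values is taken for a given pair $(m,n)$.} The construction is given
in Section~\ref{sec:maximum-cost}, and the statement is completed in
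Corollary~\ref{cor:within-one}.
\item
The bounds of~\cite{S2024,ST2025} can be replaced by
\begin{align*}
g(m) &= \gamma\log m + (\alpha+\beta)\log\log m + O(1) \enspace , \\
\GMN(P_n) &= \gamma n + (\alpha+\beta)\log n + O(1)
= \sigma(n) + \beta\log n + O(1) \enspace .
\end{align*}
Thus a gap of a constant factor shrinks to an additive constant.
This is the subject of Section~\ref{sec:asymptotics}.
\item
The excess $\beta\log n$ is caused by very few orderings. For all but a
doubly exponentially small fraction of the orderings, the greedy matching
for $P_n$ has cost at most $\sigma(n)+1$. For all $n$ outside a set of
density zero, the same holds with $\sigma(n)$, which is optimal.
This is shown in Section~\ref{sec:random}.
\end{enumerate}

\begin{description}
\item[Conventions:] Logarithms are to the base $2$. The constants hidden in
$O$, $\Omega$ and $\Theta$ are absolute. A binomial coefficient with a
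negative lower index is $0$, and so is a number of samples of negative size.
\end{description}

\section{Greedy Matchings and Realizable Samples} \label{sec:basics}

Section~\ref{subsec:greedy} collects what we need to know about greedy
matchings. Section~\ref{subsec:samples} introduces the extremal concept
classes and estimates how many samples they realize.

\subsection{Greedy Matchings} \label{subsec:greedy}

Suppose that both sides of a bipartite graph are linearly ordered. By
\emph{scanning} a side, we mean going through its vertices in order of
preference and matching each of them with its most preferred unmatched
neighbor, if it has one. Scanning either side produces the same
matching~\cite{FGHHT2024}; this is a special case of the uniqueness theorem
for greedy matchings in~\cite[Theorem~2.2]{S2024}.

Call a matching $M$ in a consistency graph \emph{closed} if, for every
matched concept $c$, all samples that are consistent with $c$ and of smaller
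size than its partner $M(c)$ are matched. We do not require that $M$ matches
all concepts. The next lemma is a variant of~\cite[Remark~2.1]{ST2025}.

\begin{lemma} \label{lem:closed}
Every greedy matching in a consistency graph is closed. Conversely, every
closed matching is contained in the greedy matching for suitable orderings.
\end{lemma}

\begin{proof}
The first assertion holds because a concept never passes over an available
smaller sample. Now let $M$ be closed. List the matched concepts
$c_1,c_2,\ldots$ by non-decreasing size of their partners, and put the
unmatched concepts last. Among the samples of each size, put the matched
ones first, in the order of their partners. Any sample that is consistent
with $c_i$ and preferred over $M(c_i)$ then equals $M(c_j)$ for some $j<i$.
By induction on $i$, the scan of the concepts assigns $M(c_i)$ to $c_i$.
\end{proof}

\subsection{The Number of Realizable Samples} \label{subsec:samples}

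Let $X = \{x_0,\ldots,x_{n-1}\}$ and identify a concept $c$ with the integer
$\sum_j c(x_j)2^j$. For $1 \le k \le 2^n$, let $B_k = \{0,\ldots,k-1\}$ and
let $\varphi_d(k)$ be the number of $B_k$-realizable samples of size
$d$.\footnote{Explicitly, $\varphi_d(k) = \sum_{i<k}\binom{n-w(i)}{d-w(i)}$,
where $w(i)$ is the number of ones in the binary representation of
$i$~\cite[Lemma~4.1]{HKST2024}.} For $k>2^n$, we put
$\varphi_d(k) = \varphi_d(2^n)$. The function $\varphi_d$ is non-decreasing.

\begin{theorem}[{\cite[Theorem~2.1]{HKST2024}}] \label{th:hkst}
Every class of $k \ge 1$ concepts over $n$ points realizes at least
$\varphi_d(k)$ samples of size $d$.
\end{theorem}

For $0 \le r \le n$, the class $V_r = B_{2^r}$ is a subcube: its concepts
are arbitrary on the first $r$ points and zero on the others. We write
$\psi_d(r) = \varphi_d(2^r)$, or $\psi^n_d(r)$ if the size of the domain
has to be displayed. Note that $\psi_d(0) = \binom{n}{d}$ and
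$\psi_d(n) = 2^d\binom{n}{d}$.

\begin{lemma} \label{lem:ratios}
For $0 \le d < n$ and $0 \le r \le n$, we have
\begin{equation} \label{eq:size-ratio}
(n+r-2d)\,\psi_d(r) \le (d+1)\,\psi_{d+1}(r) \le 2(n-d)\,\psi_d(r) \enspace .
\end{equation}
For $1 \le d \le n/2$ and $0 \le r < n$, we have
\begin{equation} \label{eq:dim-ratio}
1+\frac{d}{2n-d} \le \frac{\psi_d(r+1)}{\psi_d(r)} \le 1+\frac{d}{n+r-d+1}
\enspace .
\end{equation}
\end{lemma}

\begin{proof}
A $V_r$-realizable sample of size $d$ that uses $j$ of the first $r$ points
has exactly $(n-d)+(r-j)$ realizable extensions of size $d+1$. This number
lies between $n+r-2d$ and $2(n-d)$. Each realizable sample of size $d+1$
arises in $d+1$ ways, and~(\ref{eq:size-ratio}) follows.

Next let $a = \psi^{n-1}_{d-1}(r)$ and $b = \psi^{n-1}_d(r)$. Sorting the
samples according to whether they use $x_r$, we find $\psi_d(r) = a+b$ and
$\psi_d(r+1) = 2a+b$. By~(\ref{eq:size-ratio}) with $n-1$ and $d-1$, we have
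$(n+r-2d+1)a \le db \le 2(n-d)a$. This gives~(\ref{eq:dim-ratio}).
\end{proof}

\section{Greedy Matchings of Nearly Maximum Cost} \label{sec:maximum-cost}

For an integer $q \ge 0$, the \emph{$q$-sequence} $k_q,k_{q-1},\ldots,k_0$
is given by
\begin{equation} \label{eq:recursion}
k_q = 1 \quad\mbox{and}\quad
k_d = k_{d+1} + \varphi_d(k_{d+1}) \ \mbox{ for } d = q-1,\ldots,0 \enspace .
\end{equation}
For $1 \le m \le 2^n$, we define $Q(m,n)$ as the largest $q$ such that the
$q$-sequence satisfies $k_0 \le m$. Three simple facts will be used:
\begin{enumerate}
\item
We have $k_0 \ge 1+\sum_{d<q}\binom{n}{d}$. Hence $Q(m,n)$ exists and is at
most $n$.
\item
The final term $k_0$ is non-decreasing in $q$, since each $\varphi_d$ is
non-decreasing. Hence $k_0 \le m$ holds if and only if $q \le Q(m,n)$.
\item
$Q(m,n)$ is non-decreasing in $m$. It is non-increasing in $n$, since
enlarging the domain cannot decrease $\varphi_d(k)$.
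\end{enumerate}

The following bound is the argument of~\cite[Section~3]{FGHHT2024} combined
with Theorem~\ref{th:hkst}. We include the short proof.

\begin{theorem}[\cite{FGHHT2024,HKST2024}] \label{th:upper}
For all $1 \le m \le 2^n$, we have $g(m,n) \le Q(m,n)$.
\end{theorem}

\begin{proof}
Let $M$ be a greedy matching of cost $q$ for a class of $m$ concepts, and
let $U_d$ be the set of concepts whose partner has size at least $d$. Then
$|U_q| \ge 1$. For $d<q$, every $U_{d+1}$-realizable sample of size $d$ is
matched because $M$ is closed, and its partner lies in
$U_d \setminus U_{d+1}$. By Theorem~\ref{th:hkst},
$|U_d| \ge |U_{d+1}| + \varphi_d(|U_{d+1}|)$. Induction gives
$|U_d| \ge k_d$ for all $d$, and so $m = |U_0| \ge k_0$.
\end{proof}

This proof merely counts the partners of the samples. It ignores that they
have to be consistent with these samples, a requirement that could force the
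sets $U_d$ to be far from extremal. The main result of this section is that
the loss is at most one example.

\begin{theorem} \label{th:lower}
If $1 \le m \le 2^n$ and $Q(m,n) \le n/4+1$, then
$\GMN(B_m) \ge Q(m,n)-1$.
\end{theorem}

We will see in Section~\ref{sec:asymptotics} that the hypothesis holds for
all $m$ once $n$ is large. For the proof, we replace the sets $U_d$ by
nested subcubes and match samples to them fractionally
(Section~\ref{subsec:spreading}). The dimensions of the subcubes are chosen
in Section~\ref{subsec:dimensions}.

\subsection{Spreading Samples over Subcubes} \label{subsec:spreading}

Let $\cT_d(r)$ be the family of $V_r$-realizable samples of size $d$. We say
that $\cT_d(r)$ can be \emph{spread over $V_{r'}$ with load $\lambda$} if
each of its samples can distribute one unit of mass among the concepts in
$V_{r'}$ consistent with it, in such a way that no concept receives a total
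mass of more than $\lambda$.

\begin{lemma} \label{lem:hall}
Let $1 \le p \le n$, and let $r_0 \ge r_1 \ge \ldots \ge r_p = 0$ be
integers with $2^{r_0} \le m \le 2^n$. Suppose that, for $d = 0,\ldots,p-1$,
the family $\cT_d(r_{d+1})$ can be spread over $V_{r_d}$ with load
$\lambda_d$. If $\sum_d \lambda_d < 1$, then $\GMN(B_m) \ge p$.
\end{lemma}

\begin{proof}
Let $\cT$ be the union of these $p$ families. Join each sample in $\cT$ of
size $d$ to the concepts in $V_{r_d}$ that are consistent with it. A
non-empty set $A \seq \cT$ sends mass $|A|$ to its neighborhood $\Gamma(A)$,
and each concept receives less than $1$. Therefore
$|\Gamma(A)| \ge |A|+1$. By Hall's theorem, there is a matching $M$ along
these edges that matches all of $\cT$ and avoids the concept $0$.

If $M(c)$ has size $d$ and $j<d$, then $c \in V_{r_d} \seq V_{r_{j+1}}$, so
that all samples of size $j$ consistent with $c$ belong to $\cT$. Thus $M$
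is closed, and Lemma~\ref{lem:closed} extends it to a greedy matching for
$B_m$. All samples of size less than $p$ that are consistent with the
concept $0$ belong to $\cT$ and are taken by other concepts. Hence the
partner of $0$ has size at least $p$.
\end{proof}

\begin{lemma} \label{lem:spreading}
Let $0 \le r \le r' \le n$ and $0 \le d \le n$.
\begin{enumerate}
\item[(a)]
If $r \ge 2d$, then $\cT_d(r)$ can be spread over $V_{r'}$ with load
$\psi_d(r)/2^{r'}$.
\item[(b)]
If $Z = \sum_{j \ge d}\binom{r'}{j}$ is positive, then $\cT_d(0)$ can be
spread over $V_{r'}$ with load $\binom{n}{d}/Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), put $r=0$. Let $F = \{x_0,\ldots,x_{r-1}\}$,
$Y = \{x_r,\ldots,x_{r'-1}\}$ and $y = |Y|$. Draw $S$ uniformly from
$\cT_d(r)$ and let $J$ be the number of points of $Y$ used by $S$. All
points that $S$ uses outside $F$ have label $0$. Suppose that $W$ is an
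integer random variable with $J \le W \le y$ which depends on $S$ only
through $J$. Given $S$ and $W$, we draw a concept $c \in V_{r'}$ as follows:
\begin{itemize}
\item
On $F$, it copies the labels of $S$, and the remaining values are
independent fair bits.
\item
On $Y$, its set of zeros is uniform among the $W$-element subsets of $Y$
that contain the $J$ points used by $S$.
\end{itemize}
Then $c$ is consistent with $S$. The whole experiment is invariant under
permuting $Y$ and under exchanging the two labels at a point of $F$. Hence,
given $W$, the concept $c$ is uniform among the concepts in $V_{r'}$ with
exactly $W$ zeros in $Y$. Let each sample distribute its mass according to
the conditional distribution of $c$ given this sample. A concept $c_0$ then
receives the total mass $\psi_d(r)\Pr[c=c_0]$. It remains to choose $W$.

(a) The probability of $J=j$ is proportional to
$\binom{y}{j}\psi^{n-y}_{d-j}(r)$. For $0 \le i < d$, we have
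$(n-y)+r-2i \ge 2r-2i \ge i+1$, and~(\ref{eq:size-ratio}) shows that
$\psi^{n-y}_i(r) \le \psi^{n-y}_{i+1}(r)$. Thus $\Pr[J=j]/\binom{y}{j}$ is
non-increasing for $j = 0,\ldots,y$. Consequently
$\Pr[J=j]-2^{-y}\binom{y}{j}$ changes its sign at most once, from plus to
minus, and $J$ is stochastically dominated by the binomial distribution with
parameters $y$ and $1/2$. We can therefore choose $W \ge J$ with this
binomial distribution. This makes $c$ uniform on $V_{r'}$.

(b) Here $y = r'$. Let $W$ be independent of $S$, with the same binomial
distribution conditioned on $W \ge d$. Then $W \ge J$, and $c$ is uniform on
a set of $Z$ concepts.
\end{proof}

\subsection{Choosing the Dimensions} \label{subsec:dimensions}

Subcubes of roughly the sizes prescribed by~(\ref{eq:recursion}) would keep
each single load bounded, but Lemma~\ref{lem:hall} requires a bound on the
sum of the loads. We therefore give the inner subcubes some extra
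dimensions. One extra dimension halves the load on a subcube, whereas it
raises the number of samples realized by this subcube by a factor of at most
$7/6$. This makes the loads decay geometrically.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $p = Q(m,n)-1$, so that $n \ge 4p$. We may assume that $p \ge 1$. Set
$\kappa = 7/6$. For $0 \le d \le p-2$ and $3d \le r < n$, we have
$n+r-2d \ge 5(d+1)$ and $n+r-d+1 \ge 6d$. Hence Lemma~\ref{lem:ratios} (and
$\psi_0 \equiv 1$) yields, in this range,
\begin{equation} \label{eq:five}
\psi_{d+1}(r) \ge 5\,\psi_d(r) \quad\mbox{and}\quad
\psi_d(r+1) \le \kappa\,\psi_d(r) \enspace .
\end{equation}
Take the $(p+1)$-sequence and shift its indices by setting $K_d = k_{d+1}$
for $d = 0,\ldots,p$. Then $K_p = 1$, $K_0 \le m$ and
\[
\Delta_d := K_d - K_{d+1} = \varphi_{d+1}(K_{d+1})
\quad\mbox{for } d = 0,\ldots,p-1 \enspace .
\]
Let $\ell = \lfloor \log K_0 \rfloor$. For each $d<p$, there is a unique
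integer $b \equiv \ell \pmod 2$ with $2^{b-1} \le K_d < 2^{b+1}$. Let
$\ell = b_0 > b_1 > \ldots > b_h$ be the values of $b$ that occur, and let
$I_i$ be the set of indices $d$ with value $b_i$. The sets $I_0,\ldots,I_h$
are consecutive intervals that partition $\{0,\ldots,p-1\}$. We define
\[
r_d = b_i + 2i \ \mbox{ for } d \in I_i \ , \qquad r_p = 0 \enspace .
\]
Since $b_{i+1} \le b_i-2$ and $K_{p-1} \ge 2$, we have
$\ell = r_0 \ge r_1 \ge \ldots \ge r_p$. The sum of the $\Delta_d$ over
$I_i$ telescopes and is less than $2^{b_i+1}$. Therefore
\begin{equation} \label{eq:block}
\sum_{d \in I_i}\frac{\Delta_d}{2^{r_d}} < \frac{2}{4^i} \enspace .
\end{equation}

\begin{description}
\item[Claim 1:]
If $d \le p-2$ and $d+1 \in I_j$, then $\cT_d(r_{d+1})$ can be spread over
$V_{r_d}$ with load
$\lambda_d = \frac{1}{5}\kappa^{2j+1}\Delta_d/2^{r_d}$.
\end{description}
We first check that the dimensions are large enough for~(\ref{eq:five}). The
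largest of the $4p+1$ terms in the expansion of
$(\frac14+\frac34)^{4p}$ is $\binom{4p}{p}(27/256)^p$. Hence
\[
2^{b_j+1} > K_{p-1} > \binom{n}{p} \ge \binom{4p}{p}
\ge 8^p\,\frac{(32/27)^p}{4p+1} \ge 8^p\,\frac{1+5p/27}{4p+1}
\ge 2^{3p-5} \enspace .
\]
It follows that $b_j-1 \ge 3p-6 \ge 3d$. Because
$r_{d+1} = (b_j-1)+(2j+1)$ and $2^{b_j-1} \le K_{d+1}$, we obtain
from~(\ref{eq:five}) that
\[
\psi_d(r_{d+1}) \le \kappa^{2j+1}\psi_d(b_j-1)
\le \frac{\kappa^{2j+1}}{5}\,\psi_{d+1}(b_j-1)
\le \frac{\kappa^{2j+1}}{5}\,\Delta_d \enspace .
\]
Claim~1 now follows from Lemma~\ref{lem:spreading}(a).

\begin{description}
\item[Claim 2:]
$\cT_{p-1}(0)$ can be spread over $V_{r_{p-1}}$ with load
$\lambda_{p-1} = \frac12\Delta_{p-1}/2^{r_{p-1}}$.
\end{description}
Write $r' = r_{p-1}$. We have $\Delta_{p-1} = \binom{n}{p} < 2^{r'+1}$.
Moreover, $n \ge 4p$ implies $\binom{n}{j} \le \frac13\binom{n}{j+1}$ for
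$j<p$. Thus $\binom{n}{p-1} \le \Delta_{p-1}/3$ and
\[
\sum_{j \le p-2}\binom{r'}{j} \le \sum_{j \le p-2}\binom{n}{j}
\le \frac16\binom{n}{p} < \frac{2^{r'}}{3} \enspace .
\]
So Lemma~\ref{lem:spreading}(b) applies with $Z \ge \frac23 \cdot 2^{r'}$,
and Claim~2 follows.

Finally we add up the loads. Set $\tau = \kappa^2/4 = 49/144$. If
$d \in I_i$ with $i<h$, then Claim~1 applies with $j \le i+1$.
By~(\ref{eq:block}),
\[
\sum_{d \in I_i}\lambda_d < \frac{2\kappa^3}{5}\,\tau^i
= \frac{343}{540}\,\tau^i < (1-\tau)\,\tau^i \enspace .
\]
For $d \in I_h$, both claims give
$\lambda_d \le \frac12\kappa^{2h}\Delta_d/2^{r_d}$, so that these loads sum
to less than $\tau^h$. Altogether,
\[
\sum_{d=0}^{p-1}\lambda_d < (1-\tau)\sum_{i=0}^{h-1}\tau^i + \tau^h = 1
\enspace ,
\]
and Lemma~\ref{lem:hall} shows that $\GMN(B_m) \ge p$.
\end{proof}

\section{Bounds on the Cost in Terms of the Class Size}
\label{sec:asymptotics}

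We now evaluate $Q(m,n)$ for the smallest possible domain. Let
$N_d = \sum_{i=0}^d 2^i\binom{n}{i}$ be the number of all samples of size at
most $d$. The $i$-th term of this sum is $2(n-i+1)/i$ times its predecessor,
which implies that
\begin{equation} \label{eq:six}
N_d \ge 6N_{d-1} \quad\mbox{for } 1 \le d \le n/4 \enspace .
\end{equation}
We begin with a routine estimate.

\begin{lemma} \label{lem:stirling}
There is a constant $a$ such that, as $n \to \infty$ and uniformly for
$|d-\gamma n| \le 2\log n$,
\[
\log N_d = n + (d-\gamma n-\alpha\log n-a)\log\rho + o(1)
\quad\mbox{and}\quad 2^d\binom{n}{d} = \Theta(N_d) \enspace .
\]
In particular, $\sigma(n) = \gamma n + \alpha\log n + O(1)$.
\end{lemma}

\begin{proof}
The function $f(x) = H(x)+x$ satisfies $f(\gamma) = 1$ and
$f'(\gamma) = \log\rho$. By the formulas of Stirling and Taylor,
\begin{align*}
\log\Big(2^d\binom{n}{d}\Big)
&= nf(d/n) - \tfrac12\log\big(2\pi\gamma(1-\gamma)n\big) + o(1) \\
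&= n + (d-\gamma n)\log\rho - \tfrac12\log\big(2\pi\gamma(1-\gamma)n\big)
+ o(1) \enspace .
\end{align*}
For fixed $j$, the quotient of the $(d-j)$-th and the $d$-th term of $N_d$
tends to $\rho^{-j}$. For large $n$ and all $j$, it is at most $6^{-j}$.
Hence $N_d/\big(2^d\binom{n}{d}\big)$ tends to $\rho/(\rho-1)$. Since
$\alpha\log\rho = 1/2$, the lemma follows.
\end{proof}

\begin{theorem} \label{th:evaluation}
For $2^{n-1} \le m \le 2^n$, we have
$Q(m,n) = \sigma(n) + \beta\log n + O(1)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Set $s = \sigma(n)-1$, let $t$ be an
integer with $1 \le t \le \log n$, and consider the $(s+t)$-sequence. We
track the numbers
\[ v_j = n - \log k_{s+j} \qquad (j = 0,\ldots,t) \enspace , \]
which satisfy $v_0 \le v_1 \le \ldots \le v_t = n$. The point is that each
step of the recursion multiplies $v_j$ by about $\theta$, so that about
$\beta\log n$ steps lead from $n$ down to a constant. All constants below
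are independent of $n$, $t$, $i$ and $j$.

\begin{description}
\item[Claim 1:]
If $0 \le j < t$ and $v_{j+1} \ge 0$, then
$v_j = \theta_j v_{j+1} - j\log\rho + O(1)$ for some
$\theta_j \in [\frac16,\frac12]$ with
$|\theta_j-\theta| = O\big((v_{j+1}+\log n)/n\big)$.
\end{description}
Write $d = s+j$, $k = k_{d+1}$ and $u = \lceil v_{j+1} \rceil \le n$. We have
$d = \gamma n + O(\log n)$ and, in particular, $0.22\,n \le d \le n/4$.
By~(\ref{eq:dim-ratio}), each of the $u$ numbers
$\log(\psi_d(r+1)/\psi_d(r))$ with $n-u \le r < n$ lies between
\[
\log\Big(1+\frac{d}{2n-d}\Big) \ge \frac16 \quad\mbox{and}\quad
\log\Big(1+\frac{d}{2n-u-d}\Big) \le \frac12 \enspace .
\]
Both bounds equal $\theta + O((u+\log n)/n)$. Let $\theta_j$ be the average
of these $u$ numbers, or $\theta_j = \theta$ if $u=0$. Since
$2^{n-u} \le k \le \min\{2^{n-u+1},2^n\}$, another application
of~(\ref{eq:dim-ratio}) gives $\varphi_d(k) = \Theta(\psi_d(n-u))$. Together
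with Lemma~\ref{lem:stirling}, this shows that
\[
\log\varphi_d(k) = \log\psi_d(n) - \theta_j u + O(1)
= n + j\log\rho - \theta_j v_{j+1} + O(1) \enspace .
\]
The right-hand side is at least $n-v_{j+1}-O(1) = \log k - O(1)$. Hence
$k_d = k+\varphi_d(k) = \Theta(\varphi_d(k))$, which proves Claim~1.

\begin{description}
\item[Claim 2:]
There is an integer constant $A \ge 1$ such that, if $0 \le i < t$ and
$v_{i+1} \ge 0$, then
\[
\frac{\theta^{t-i}n}{A} - A(i+1) \le v_i \le A\,\theta^{t-i}n - i + A
\enspace .
\]
\end{description}
Indeed, Claim~1 applies to $j = i,\ldots,t-1$. It gives
$v_j \le v_{j+1}/2+O(1)$ and thus $v_j \le 2^{j-t}n+O(1)$ for these $j$.
Therefore $\sum_{j=i}^{t-1}|\theta_j-\theta| = O(1)$. As $\theta$ and all
$\theta_j$ are at least $1/6$, we conclude that
$\prod_{j=i}^{t-1}\theta_j = \Theta(\theta^{t-i})$. Iterating Claim~1, in
which the error terms are damped geometrically, we get
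\[
v_i = n\prod_{j=i}^{t-1}\theta_j
- \log\rho \cdot \sum_{j=i}^{t-1} j \prod_{l=i}^{j-1}\theta_l + O(1) \enspace .
\]
The sum is at least its first term $i$, and it is at most
$\sum_{j \ge i} j\,2^{i-j} = 2(i+1)$. Since $\log\rho>1$, Claim~2 follows.

We apply Claim~2 to two values of $t$, using $\theta^{\beta\log n} = 1/n$.
Both values lie between $1$ and $\log n$ for large $n$, because $0<\beta<1$.

First choose an integer constant $t_0$ with $A\,\theta^{t_0-A-1} < 1$, and
let $t = \lceil \beta\log n \rceil + t_0$ and $i = A+1$. Either
$v_{i+1}<0$, or Claim~2 gives $v_i<0$. In both cases $k_0 > 2^n$. Hence
$Q(m,n) < s+t$.

Next choose an integer constant $t_1$ such that
$\theta^{-t_1-i}/A - A(i+1) \ge 2$ for all $i \ge 0$, and let
$t = \lfloor \beta\log n \rfloor - t_1$. Starting from $v_t = n$, Claim~2
gives $v_i \ge 2$ successively for $i = t-1,\ldots,0$. Thus
$k_s \le 2^n/4$. The remaining steps of the recursion add at most $N_{s-1}$,
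and $N_{s-1} \le N_s/6 < 2^n/6$ by~(\ref{eq:six}) and the choice of $s$.
Hence $k_0 < 2^{n-1}$ and $Q(m,n) \ge s+t$.
\end{proof}

\noindent
We can now remove the hypothesis on $Q(m,n)$ from Theorem~\ref{th:lower}.

\begin{corollary} \label{cor:within-one}
There is a constant $n_0$ such that, for all $n \ge n_0$ and all
$1 \le m \le 2^n$,
\[ Q(m,n)-1 \le \GMN(B_m) \le g(m,n) \le Q(m,n) \enspace . \]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:evaluation} and Lemma~\ref{lem:stirling}, we have
$Q(m,n) \le Q(2^n,n) = \gamma n + O(\log n)$. This is at most $n/4$ for
large $n$. Now apply Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\begin{corollary} \label{cor:asymptotics}
For all sufficiently large $m$, the number $g(m)$ equals
$Q(m,\lceil\log m\rceil)$ or $Q(m,\lceil\log m\rceil)-1$. Moreover,
\begin{align*}
g(m) &= \gamma\log m + (\alpha+\beta)\log\log m + O(1) \enspace , \\
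\GMN(P_n) &= \gamma n + (\alpha+\beta)\log n + O(1) \enspace .
\end{align*}
\end{corollary}

\begin{proof}
Since $Q(m,n)$ is non-increasing in $n$, Theorem~\ref{th:upper} gives
$g(m) \le Q(m,\lceil\log m\rceil)$. The matching lower bound is
Corollary~\ref{cor:within-one} with $n = \lceil\log m\rceil$. The two
formulas follow from Theorem~\ref{th:evaluation} and
Lemma~\ref{lem:stirling}, where for the second one we use
Corollary~\ref{cor:within-one} and $P_n = B_{2^n}$.
\end{proof}

\section{Greedy Matchings for Random Orderings} \label{sec:random}

A matching that saturates $P_n$ needs $2^n$ samples, and so its cost is at
least $\sigma(n)$. We have just seen that the worst orderings exceed this
bound by $\beta\log n+O(1)$. Typical orderings behave differently. By
\emph{random orderings}, we mean that the concepts, and the samples of each
fixed size, are ordered uniformly at random and independently.

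\begin{theorem} \label{th:random}
For all sufficiently large $n$, the greedy matching for $P_n$ with random
orderings has cost at most $\sigma(n)+1$ with probability at least
$1-\exp(-2^{n/30})$. For all $n$ outside a set of density zero, its cost
equals $\sigma(n)$ with at least this probability.
\end{theorem}

The proof combines the symmetry of $P_n$ with a concentration argument of
the kind that Mihail and Tr\"obst~\cite{MT2021} used for the Ranking
algorithm. It rests on the following lemma, which is well known from the
analysis of that algorithm~\cite{KVV1990}.

\begin{lemma} \label{lem:deletion}
Let $z$ be a vertex of a bipartite graph $G$ with linearly ordered sides.
Apart from $z$, at most one vertex is matched in exactly one of the greedy
matchings of $G$ and $G-z$.
\end{lemma}

\begin{proof}
In both graphs, scan the side that does not contain $z$. Initially, the
available vertices in $G$ are those available in $G-z$ plus one extra
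vertex, namely $z$. A scanned vertex $x$ behaves identically in the two runs
unless it picks the extra vertex in $G$. If it does, there are two cases.
Either $x$ picks some vertex in $G-z$, which then becomes the new extra
vertex. Or $x$ stays unmatched in $G-z$, and the two runs coincide from then
on. Thus the only vertex besides $z$ whose status can differ is this $x$ if
the second case ever occurs, and the final extra vertex otherwise.
\end{proof}

We also use McDiarmid's inequality~\cite{M1989}: if $Z$ is a function of $N$
independent random variables, and changing one of them changes $Z$ by at
most $D$, then $\Pr[Z \le \mathbb{E}Z - t] \le \exp(-2t^2/(ND^2))$ for all
$t>0$.

\begin{proof}[Proof of Theorem~\ref{th:random}]
Let $n$ be large, and let $d \in \{\sigma(n),\sigma(n)+1\}$ satisfy
\begin{equation} \label{eq:surplus}
N_d - 2^n \ge 2^{3n/4} \enspace .
\end{equation}
By~(\ref{eq:six}), the choice $d = \sigma(n)+1$ always qualifies. We show
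that the cost exceeds $d$ with probability at most $\exp(-2^{n/30})$.

Let $G_d$ be the subgraph of the consistency graph induced by all concepts
and the samples of size at most $d$. Scanning the samples shows that the
greedy matching of the whole graph restricts to the greedy matching of
$G_d$. We generate the orderings in $G_d$ from independent uniform
priorities in $[0,1]$, one for each vertex. By Lemma~\ref{lem:stirling},
there are $2^n+N_d = O(2^n)$ of them. For a concept $c$, let $Z_c$ be the
sum of $2^{|S|}$ over all unmatched samples $S$ of size at most $d$ that are
consistent with $c$. If the partner of $c$ has size greater than $d$, then
$Z_c = 0$.

A sample $S$ is consistent with $2^{n-|S|}$ concepts, and at least $N_d-2^n$
samples of $G_d$ are unmatched. Hence $\sum_c Z_c \ge 2^n(N_d-2^n)$.
Exchanging the labels at a set of points preserves $G_d$ and the
distribution of the orderings, and these maps act transitively on the
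concepts. So all $Z_c$ have the same expectation, which is at least
$2^{3n/4}$ by~(\ref{eq:surplus}).

Changing the priority of a vertex $z$ does not affect $G_d-z$. By
Lemma~\ref{lem:deletion}, applied before and after the change, at most three
vertices switch between being matched and being unmatched. Thus $Z_c$
changes by at most $3 \cdot 2^d \le 3 \cdot 2^{0.23n}$, and McDiarmid's
inequality gives
\[
\Pr[Z_c = 0] \le
\exp\left(-\Omega\left(\frac{2^{1.5n}}{2^n \cdot 2^{0.46n}}\right)\right)
= \exp\big(-\Omega(2^{0.04n})\big) \enspace .
\]
A union bound over the $2^n$ concepts yields the desired estimate.

It remains to show that the set $\mathcal E$ of all $n$ for which
$d = \sigma(n)$ violates~(\ref{eq:surplus}) has density zero.
\begin{description}
\item[Claim:] The number $\gamma$ is irrational.
\end{description}
The equation $H(\gamma)+\gamma = 1$ is equivalent to
$\gamma^\gamma(2(1-\gamma))^{1-\gamma} = 1$. If $\gamma = u/w$ in lowest
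terms, then $u^u(2(w-u))^{w-u} = w^w$. Both $u$ and $w-u$ are coprime to
$w$, so both equal $1$. This contradicts $\gamma<1/2$ and proves the claim.

As $n \to \infty$ within $\mathcal E$, we have
$\log N_{\sigma(n)} - n \to 0$. By Lemma~\ref{lem:stirling}, this means that
$\sigma(n)-\gamma n-\alpha\log n \to a$. Fix an integer $h \ge 1$. If $n$
and $n+h$ both belonged to $\mathcal E$ for infinitely many $n$, then the
integers $\sigma(n+h)-\sigma(n)$ would converge to $\gamma h$ along these
$n$, contrary to the claim. Hence $\mathcal E$ is finite, or the gaps
between its consecutive elements tend to infinity. In both cases it has
density zero.
\end{proof}

\end{document}
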